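# A time-coupled local squared Wasserstein-2 method for rate-optimal reconstruction of random Hölder drifts in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the whole law of a random drift field can be reconstructed from $N$ independent diffusion trajectories, each driven by its own realization of the field. The dimension is $n\ge3$ and the noise is additive and known. The drift lies in a Hölder ball of order $\beta\ge1$ and is known outside a bounded cube. Its law is otherwise arbitrary. The initial conditions are bounded and may all coincide. On any fixed time interval, the minimax Wasserstein-2 ($W_2$) error, with the $L^2$ distance between drifts, has exact order
$$(\log N)^{-\beta/(2n-2)}+\frac{\log\log N}{\log N}.$$
This rate is attained by minimizing a local squared $W_2$ loss that couples a growing number of observation times. We also give the sharp stability estimate behind it. Finally, for drifts that are uncertain on the whole real line, we show that no fixed number of coupled times determines even the one-point distributions of the drift.

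## 1 Introduction

Many dynamical systems contain two kinds of randomness. The governing equation differs from one cell, patient or device to the next, and each trajectory also fluctuates around its own dynamics. A short trajectory says little about its own equation, so the two effects have to be separated at the level of the population.

Stochastic differential equations (SDEs) with mixed effects describe this situation. Their statistical theory usually prescribes the drift up to finitely many random parameters, whose distribution is then estimated parametrically [1, 2] or nonparametrically [3]. A separate line of work identifies a single SDE from its time marginals [4, 5].

Xia and Shen [6] proposed to dispense with both a prescribed form and a prior. Their local squared $W_2$ loss compares data and model over the same neighborhood of inputs (see [7] for related local estimators). They applied it to an ordinary differential equation (ODE) with a random right-hand side. They named the choice of neighborhood size, and systems with both parameter uncertainty and intrinsic noise, as questions for future work. A time-decoupled version of the loss was applied to such systems in [8]. For dynamical systems, the estimates in [6, 8] bound the discrepancy between solutions by the discrepancy between equations. Reconstruction needs the opposite inequality, which is called an inverse bound in the theory of mixtures [9].

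We consider the model
$$\mathrm dy(t)=g(y(t),\omega)\,\mathrm dt+\mathrm dB_t,\qquad y(0)=x\in\mathbb R^n,\quad t\in[0,T].\tag{1}$$
Here $B$ is a Brownian motion, and the latent variable $\omega$ is drawn once for each trajectory. The unknown is the law $\Pi$ of the random function $g(\cdot,\omega)$, which may have infinitely many degrees of freedom. We are not aware of a published rate for this problem.

Under Assumption 2.1 below, our contributions are: i) a sharp inverse bound for $\Pi$, and ii) the minimax rate for $\Pi$, together with a local squared $W_2$ loss and an explicit neighborhood size that attain it. In a different class of drifts, we give iii) examples in which the population versions of the losses in [6, 8] vanish at a wrong model. The exponent $2n-2$ comes from a traveling salesman tour. To reveal the joint behavior of the drift at resolution $r$, one trajectory has to visit about $r^{-n}$ places. This takes a path of length about $r^{1-n}$, whose probability is about $\exp(-r^{2-2n}/T)$.

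## 2 Results

### 2.1 Time-coupled local squared $W_2$ loss function

The norm $\|\cdot\|_{C^\beta}$ bounds all derivatives of order less than $\beta$, together with the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Thus $\beta=1$ means bounded and Lipschitz. The $C^0$ norm is the supremum norm.

**Assumption 2.1.**

1. Let $n\ge3$, $\beta\ge1$, $L>0$ and $D=[0,1]^n$, and let $g_0\in C^\beta(\mathbb R^n;\mathbb R^n)$ be known. The law $\Pi$ is any Borel probability measure on
$$\mathcal G=\{g_0+u:\ \|u\|_{C^\beta}\le L,\ u=0\text{ outside }D\}.$$
2. We observe $N$ solutions of Eq. (1) from given points $x_1,\dots,x_N$ with $|x_i|\le R$. The $N$ drifts have law $\Pi$. All drifts and Brownian motions are independent.

Constants $C,c>0$, and the meaning of "large", depend only on $n,\beta,L,g_0,R$. We measure the error by
$$\mathcal W_2^2(\Pi,\hat\Pi)=\inf\mathrm E\|g-\hat g\|_{L^2}^2,$$
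where the infimum runs over couplings of $\Pi$ and $\hat\Pi$. This quantity dominates $\int W_2^2(\eta_y,\hat\eta_y)\,\mathrm dy$, where $\eta_y$ is the distribution of $g(y,\omega)$ studied in [6].

For a sufficiently small constant $c_*$, set
$$\ell=\log N,\qquad M=\Big\lfloor\frac{c_*\ell}{\log\ell}\Big\rfloor,\qquad h=\min\{T/M,\,M^{-2/n}\},\qquad\delta=\ell^{-10}.\tag{2}$$
Let $\pi$ be the projection onto the centered ball of radius $R+2\sqrt n+2$. Let $k_\delta$ be the probability density on $\mathbb R^n$ proportional to $(\delta-|z|)_+$. The *record* of a trajectory is
$$Z=\big(\pi(y(jh))+\xi_j\big)_{j=1}^M\in\mathbb R^{nM},$$
where the $\xi_j$ are independent with density $k_\delta$. This smoothing plays the same role as in [10]. We write $\mu^\Pi_\nu$ for the law of $Z$ when the drift has law $\Pi$ and the initial condition independently has law $\nu$.

Let $I_i=\{k:|x_k-x_i|\le\delta\}$, and let $\nu_i$ be the empirical distribution of $(x_k)_{k\in I_i}$. Let $\mu_i^{\mathrm e}$ be the average, over $k\in I_i$, of the conditional law of $Z$ given the $k$-th observed trajectory. Our loss is
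$$\tilde W^{2,\mathrm e}_{2,\delta}(\hat\Pi)=\frac1N\sum_{i=1}^NW_2^2\big(\mu_i^{\mathrm e},\mu^{\hat\Pi}_{\nu_i}\big).\tag{3}$$
It is continuous on the compact set of laws on $\mathcal G$. Let $\hat\Pi_N$ be any measurable choice of such a law whose loss is within $1/N$ of the minimum.

### 2.2 Reconstructing the law of the drift

Define
$$\psi=\min\Big\{1,\ (T\ell)^{-\frac{\beta}{2n-2}}+\Big(\frac{\log\ell}{\ell}\Big)^{\min\{\beta/n,\,1\}}\Big\}.$$
Put $\psi_+=\psi$ if $\beta\ne n$, and $\psi_+=\psi+(\log\ell)^{5/2}/\ell$ if $\beta=n$.

**Theorem 2.2.** Let Assumption 2.1 hold and let $N$ be large.

1. For every $T>0$, we have $\sup_\Pi\mathrm E\,\mathcal W_2^2(\Pi,\hat\Pi_N)\le C\psi_+^2$.
2. If $0<T\le\ell^{1-1/n}$, every estimator $\hat\Pi$ based on the $N$ complete trajectories satisfies $\sup_\Pi\mathrm E\,\mathcal W_2^2(\Pi,\hat\Pi)\ge c\psi^2$.

In particular, for each fixed $T>0$, the minimax root mean squared error has exact order
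$$(\log N)^{-\beta/(2n-2)}\quad\text{if }1\le\beta<2n-2,\qquad\quad\frac{\log\log N}{\log N}\quad\text{if }\beta\ge2n-2.$$

A logarithmic rate is unavoidable for a law on $\mathcal G$. Even if the $N$ drift fields were observed everywhere and without noise, the usual covering and packing bounds would give the rate $(\log N)^{-\beta/n}$ [11]. For $\beta<2n-2$, replacing each field by one short noisy trajectory only changes $n$ to $2n-2$ in this exponent. For $\beta<n$ and $T\ge(\log N)^{1-2/n}$, the loss is at most a power of $\log\log N$.

The next theorem is the corresponding inverse bound. Let $P_x^\Pi$ be the law of the solution of Eq. (1) in $C([0,T];\mathbb R^n)$, equipped with the supremum norm.

**Theorem 2.3.** Let the first part of Assumption 2.1 hold, and let $\ell$ be any large number.

1. Let $T>0$, and let $\Pi,\hat\Pi$ be laws on $\mathcal G$. Suppose that, for one $x$ with $|x|\le R$, the laws $P_x^\Pi$ and $P_x^{\hat\Pi}$ are within $e^{-\ell}$ in $W_2$ or in total variation. Then $\mathcal W_2(\Pi,\hat\Pi)\le C\psi_+$.
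2. If $0<T\le\ell^{1-1/n}$, there are laws $\Pi_0,\Pi_1$ on $\mathcal G$ such that $\mathcal W_2(\Pi_0,\Pi_1)\ge c\psi$ and $\mathrm{TV}(P_x^{\Pi_0},P_x^{\Pi_1})\le e^{-2\ell}$ for every $x$.

### 2.3 Failure of a fixed number of coupled times

For a random ODE, the single-time distributions started from $y$ determine $\eta_y$, because $(y(t)-y)/t\to g(y,\omega)$. Intrinsic noise destroys this property, even when the form of the model is known.

**Theorem 2.4.** Let $n=1$ and $m\ge1$. There are an explicit real-analytic drift $g(y,\omega)$, with $\omega\in(0,\infty)^{m+2}$, and two mutually singular, compactly supported laws of $\omega$ with the following properties.

1. On their supports, the drifts are uniformly bounded and uniformly Lipschitz, and each has an invariant probability measure.
2. The two laws give the same distribution of $(y(t_1),\dots,y(t_m))$, for every initial condition and all $t_1,\dots,t_m\ge0$.
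3. They give different distributions $\eta_y$ at every $y$ outside a discrete set.

The case $m=1$ is a three-parameter model in which no loss built from single-time distributions can identify $\eta_y$. Appending independent coordinates gives examples in every dimension. These drifts are uncertain on the whole line, so they are not examples within $\mathcal G$. The proof is in Supplement S5.

## 3 Discussion

We have shown that a local squared $W_2$ loss can separate parameter uncertainty from additive noise at the optimal rate, with no prior on $\Pi$. A feature of the loss in [6] matters here: data and model are averaged over the same initial conditions. Our inverse bound multiplies errors by a power of $N$, so it could not absorb an additive bias of order $\delta$, such as the one in the error bound of [6]. Since no such bias arises in our analysis, a neighborhood of size $(\log N)^{-10}$ is small enough.

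Some restriction on the drift at infinity is necessary. Starting from $x=0$, an equal mixture of the constant drifts $\pm e_1$ has the same trajectory law as the single drift $\tanh(y_1)e_1$ [12].

Our results are statistical. The loss uses the exact model law, and we do not analyze the cost of minimizing it. The lower bound concerns the whole law $\Pi$, and the distributions $\eta_y$ may be easier to estimate. We leave open the exact rates for $n\le2$, for $\beta<1$, and for random diffusion coefficients.

## 4 Methods

In this section and in Supplements S1–S3, $\ell$ is large and $M,h,\delta$ are given by Eq. (2). We may assume $T\ge1/\ell$, since otherwise $\psi=1$ and the upper bounds are trivial. Hence $\ell^{-2}\le h\le M^{-2/n}$.

### 4.1 Small loops determine the drift

Let $p_h^g$ be the transition density for the drift $g$, and let $p_h$ be that of Brownian motion. Put $\rho(x,y)=p_h^g(x,y)/p_h(x,y)$. The *weight* of a walk $w=(w_0,\dots,w_m)$ is $\rho(w)=\prod_j\rho(w_{j-1},w_j)$. Let $\Gamma$ consist of the loop $(0,0)$ and the triangles $(0,e_k,e_l,0)$ with $k<l$. Define
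$$U_\gamma^g(x)=\frac{\rho(x+\sqrt h\,\gamma)-1}{h},\qquad\gamma\in\Gamma.$$
Let $O=(-1,2)^n$. We use the Hilbert norm
$$\|f\|_{-1}=\sup\Big\{\int f\chi:\ \chi\in C_c^\infty(O),\ \|\nabla\chi\|_{L^2}\le1\Big\}.$$

**Lemma 4.1.** For $g\in\mathcal G$, the function $\rho$ is $C$-Lipschitz on $\{|x-y|\le1\}$ and satisfies $|\rho(x,y)-1|\le C(|x-y|+\sqrt h)$ there. Moreover, $\|U_\gamma^g\|_{C^{\beta-1}}\le C$.

**Lemma 4.2.** For $g,\hat g\in\mathcal G$,
$$\|g-\hat g\|_{L^2}\le C\sum_{\gamma\in\Gamma}\|U_\gamma^g-U_\gamma^{\hat g}\|_{-1}+Ch^{\beta/2}.$$

The proofs are in Supplement S1. The loops measure $\operatorname{curl}g$ and $\operatorname{div}g+|g|^2$. These are the quantities behind the reciprocal characteristics of Krener and Clark [13, 14].

### 4.2 An inverse bound for the records

A *reading* is a function $\theta:\mathcal G\to[-1,1]$ of the form $\theta(g)=\sum_i c_iU_\gamma^g(z_i)$. We require $z_i\in\overline O$, $|c_i|\le\ell$, and at most $1+(\lceil\beta\rceil+1)^n$ terms. The $z_i$ are its points.

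The main step is that a bounded polynomial in many readings is nearly the expectation of a Lipschitz function of one record.

**Lemma 4.3.** There are constants $c_0,C$, independent of $c_*$, with the following property. Suppose that:

- the points of the readings $\theta_1,\dots,\theta_p$ lie on a polygonal curve in $\overline O$ of length at most $S$, where $1\le S\le M^{1-1/n}$;
- $q$ is a polynomial of degree at most $d_i$ in its $i$-th variable, where $d_i\ge1$ and $\sum_i d_i\le c_0M$, and $|q|\le1$ on $[-1,1]^p$;
- the initial law $\nu$ is supported within distance $\delta$ of a point $x$ with $|x|\le R$.

Then there is $F:\mathbb R^{nM}\to\mathbb R$ such that
$$\operatorname{Lip}(F)\le e^{C(M\log\ell+S^2/T)},\qquad\sup_{g\in\mathcal G}\big|\mathrm E_gF(Z)-q(\theta_1(g),\dots,\theta_p(g))\big|\le CM^{-2}.$$

**Proposition 4.4.** If $c_*$ is small enough, then for every such $\nu$ and all laws $\Pi,\hat\Pi$ on $\mathcal G$,
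$$\mathcal W_2^2(\Pi,\hat\Pi)\le C\psi_+^2+e^{\ell/10}\,W_2(\mu_\nu^\Pi,\mu_\nu^{\hat\Pi}).\tag{4}$$

These two statements are proved in Supplements S2 and S3.

### 4.3 Error of the reconstructed model

*Proof of Theorem 2.2(1) and Theorem 2.3(1).* All records lie in a set of volume at most $C^M$ and diameter at most $C\sqrt M$. In particular, $W_2^2\le CM\cdot\mathrm{TV}$ for laws of records.

The density of $\mu_i^{\mathrm e}$ is an average of $|I_i|$ independent random functions, each bounded by $(C\delta^{-n})^M$. Its mean is the density of $\mu^\Pi_{\nu_i}$. Integrating its standard deviation gives
$$\mathrm E\,W_2^2(\mu_i^{\mathrm e},\mu_{\nu_i}^\Pi)\le e^{CM\log\ell}\,|I_i|^{-1/2}.$$
Partitioning the ball of radius $R$ into sets of diameter at most $\delta$ shows that $\sum_i|I_i|^{-1}\le C\delta^{-n}$. By the Cauchy–Schwarz inequality,
$$\mathrm E\,\tilde W_{2,\delta}^{2,\mathrm e}(\Pi)\le e^{CM\log\ell}N^{-1/2}\le N^{-2/5}$$
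when $c_*$ is small. The triangle inequality and the choice of $\hat\Pi_N$ give
$$\min_iW_2^2\big(\mu_{\nu_i}^\Pi,\mu_{\nu_i}^{\hat\Pi_N}\big)\le4\tilde W_{2,\delta}^{2,\mathrm e}(\Pi)+2/N.$$
Apply Eq. (4) at a minimizing index and take expectations. The last term is at most $CN^{-1/10}\le C\psi^2$. This proves Theorem 2.2(1).

For Theorem 2.3(1), let $\nu$ be the point mass at $x$. Since $\pi$ is a contraction, either hypothesis gives $W_2(\mu_\nu^\Pi,\mu_\nu^{\hat\Pi})\le C\sqrt M e^{-\ell/2}$. Now apply Eq. (4). ∎

The lower bounds are proved in Supplement S4.

## References

[1] M. Delattre. A review on asymptotic inference in stochastic differential equations with mixed-effects. arXiv:2009.07516.

[2] M. Delattre, H. Masuda. Quasi-likelihood inference for SDE with mixed-effects observed at high frequency. arXiv:2508.17910.

[3] F. Comte, V. Genon-Catalot, A. Samson. Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Process. Appl.* 123 (2013).

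[4] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, E. Robeva. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

[5] P. Yu, Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

[6] M. Xia, Q. Shen. A local squared Wasserstein-2 method for efficient reconstruction of models with uncertainty. arXiv:2406.06825.

[7] C. Bénézet, Z. Cheng, S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375.

[8] M. Xia, Q. Shen, P. Maini, E. Gaffney, A. Mogilner. A new local time-decoupled squared Wasserstein-2 method for training stochastic neural networks to reconstruct uncertain parameters in dynamical systems. arXiv:2503.05068.

[9] X. Nguyen, Y. Wei. Optimal transport based theory for latent structured models. arXiv:2601.11465.

[10] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66 (2020).

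[11] S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

[12] I. Benjamini, S. Lee. Conditioned diffusions which are Brownian bridges. *J. Theoret. Probab.* 10 (1997).

[13] A. J. Krener. Reciprocal diffusions and stochastic differential equations of second order. *Stochastics* 24 (1988).

[14] J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, Gordon and Breach (1991).

[15] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer (1983).

[16] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika* 2 (1955).

[17] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45 (2017).

[18] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland (1977).

[19] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020).

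[20] I. Kay, H. E. Moses. Reflectionless transmission through dielectrics and scattering potentials. *J. Appl. Phys.* 27 (1956).

[21] P. Deift, E. Trubowitz. Inverse scattering on the line. *Comm. Pure Appl. Math.* 32 (1979).

[22] A. G. Vitushkin, G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22 (1967).

## S1 Proofs of Lemmas 4.1 and 4.2

In this section, $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A standard Brownian bridge $b$ on $[0,1]$ satisfies
$$\mathrm db_t=-\frac{b_t}{1-t}\,\mathrm dt+\mathrm dB_t,\qquad\|b_t\|_p\le C_p\sqrt{1-t}.$$
For adapted $H$ and $p\ge2$, the Burkholder, Minkowski and Hölder inequalities give
$$\Big\|\int_0^1H\cdot\mathrm db\Big\|_p\le C_p\sup_t\|H_t\|_{2p}.\tag{S1}$$
If $H$ is bounded, all exponential moments of this integral are bounded in terms of $\sup|H|$. For the drift part, this follows from Jensen's inequality for the probability measure $\mathrm dt/(2\sqrt{1-t})$.

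**Proof of Lemma 4.1.** Girsanov's formula, conditioned on the endpoint, gives the version $\rho(x,y)=\mathrm Ee^\Lambda$, where
$$\Lambda=\int_0^1g(w_t)\cdot\mathrm dw_t-\frac h2\int_0^1|g(w_t)|^2\mathrm dt,\qquad w_t=x+t(y-x)+\sqrt h\,b_t.$$
On $\{|x-y|\le1\}$ we have $\|\Lambda\|_p\le C_p(|x-y|+\sqrt h)$ and $\|e^{|\Lambda|}\|_p\le C_p$. Since $g$ is bounded and Lipschitz, $(x,y)\mapsto\Lambda$ is also $C_p$-Lipschitz into $L^p$. The two claims about $\rho$ follow.

Let $\gamma$ have $m\in\{1,3\}$ edges. Let $z_t$, $0\le t\le m$, traverse each edge in unit time, with an independent bridge added on each edge. Then $\mathrm dz=v\,\mathrm dt+\mathrm dB$ with $\int\|v_t\|_p\,\mathrm dt<\infty$. Since $z_0=z_m=0$, we have $\rho(x+\sqrt h\gamma)=\mathrm Ee^{\Lambda(x)}$, where
$$\Lambda(x)=\sqrt h\int_0^m\big(g(x+\sqrt hz_t)-g(x)\big)\cdot\mathrm dz_t-\frac h2\int_0^m|g(x+\sqrt hz_t)|^2\mathrm dt.\tag{S2}$$
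The function $g(\cdot+a)-g$ has $C^{\beta-1}$ norm at most $C|a|$. By Eq. (S1), the map $x\mapsto\Lambda(x)\in L^p$ therefore has $C^{\beta-1}$ norm at most $C_ph$. The chain rule and Hölder's inequality give the same bound for $x\mapsto e^{\Lambda(x)}-1\in L^1$. Take expectations and divide by $h$. ∎

**Proof of Lemma 4.2.** Put $u=g-\hat g$ and $G=g+\hat g$. Let $\hat\Lambda$ be given by Eq. (S2) for $\hat g$.

*Step 1: linearization.* Since $\|\Lambda\|_p+\|\hat\Lambda\|_p\le C_ph$,
$$\big|U_\gamma^g-U_\gamma^{\hat g}-h^{-1}\mathrm E(\Lambda-\hat\Lambda)\big|\le C\|\Lambda-\hat\Lambda\|_2.$$
By Itô's isometry, Minkowski's inequality and translation invariance, the right-hand side has norm at most $C\sqrt h\|u\|_{L^2}$ in $L^2(\mathrm dx)$. Next,
$$h^{-1}\mathrm E(\Lambda-\hat\Lambda)=h^{-1/2}\,\mathrm E\!\int_0^m\!\big(u(x+\sqrt hz_t)-u(x)\big)\cdot v_t\,\mathrm dt-\frac12\mathrm E\!\int_0^m\!(G\cdot u)(x+\sqrt hz_t)\,\mathrm dt.$$
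Plancherel's theorem gives
$$\|f(\cdot+a)-f\|_{-1}\le C|a|\,\|f\|_{L^2},\qquad\|u(\cdot+a)-u-(a\cdot\nabla)u\|_{-1}\le C|a|^2\|u\|_{H^1}.$$
Thus, up to an error $C\sqrt h\|u\|_{H^1}$ in $\|\cdot\|_{-1}$, the difference $U_\gamma^g-U_\gamma^{\hat g}$ equals
$$\sum_{i,j}\partial_iu_j\,\mathrm E\!\int z^i\mathrm dz^j-\frac m2G\cdot u,\qquad\text{where}\quad\mathrm E\!\int z^i\mathrm dz^j=\oint_\gamma x^i\mathrm dx^j-\frac m2\delta_{ij}.$$
For $\gamma=(0,0)$ this is $-\frac12(\operatorname{div}u+G\cdot u)$. For a triangle it is $\frac12(\partial_ku_l-\partial_lu_k)-\frac32(\operatorname{div}u+G\cdot u)$.

*Step 2: an elliptic estimate.* We claim that
$$\|u\|_{L^2}\le C\big(\|\operatorname{curl}u\|_{-1}+\|\operatorname{div}u+G\cdot u\|_{-1}\big)\tag{S3}$$
uniformly over $u\in L^2$ supported in $D$ and $G$ in a bounded subset of $L^\infty$. For distributions supported in $D$, the norm $\|\cdot\|_{-1}$ is equivalent to that of $H^{-1}(\mathbb R^n)$. In that space,
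$$\|u\|_{L^2}^2=\|u\|_{H^{-1}}^2+\|\operatorname{div}u\|_{H^{-1}}^2+\|\operatorname{curl}u\|_{H^{-1}}^2.\tag{S4}$$

If Eq. (S3) fails, there are $u_j,G_j$ with $\|u_j\|_{L^2}=1$ for which both norms on its right-hand side tend to zero. By compactness, we may assume that $u_j$ and $G_j\cdot u_j$ converge in $H^{-1}$, and that $G_j\to G$ weakly-$*$. Eq. (S4), applied to $u_i-u_j$, then shows that $u_j$ converges in $L^2$.

The limit $u$ has norm one and satisfies $\operatorname{curl}u=0$ and $\operatorname{div}u+G\cdot u=0$. Write $u=\nabla\Phi$. The complement of $D$ is connected, so we can take $\Phi=0$ there. Then $\Phi\in H_0^1(O)$ is a weak solution of $\Delta\Phi+G\cdot\nabla\Phi=0$ with $G$ bounded. By the weak maximum principle [15, Theorem 8.1], such a solution vanishes. This is a contradiction.

*Step 3: interpolation.* The first two steps give
$$\|u\|_{L^2}\le C\sum_\gamma\|U_\gamma^g-U_\gamma^{\hat g}\|_{-1}+C\sqrt h\,\|u\|_{H^1}.$$
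Convolution at scale $t\le1$ with a smooth, compactly supported kernel of order $\lceil\beta\rceil$ yields $\|u\|_{H^1}\le C(t^{-1}\|u\|_{L^2}+t^{\beta-1})$. Choose $t$ to be a large constant multiple of $\sqrt h$, and absorb the term containing $\|u\|_{L^2}$. ∎

## S2 Proof of Lemma 4.3

*Step 1: one walk.* Let $w=(w_0,\dots,w_m)$ start at $x$ and have $m\le M$ steps. Suppose its steps have length at most $1/2$ and its points have norm at most $R+2\sqrt n+1$. Define
$$F_w(z)=\prod_{j=1}^m\frac{k_\delta(w_j-z_j)}{p_h(w_{j-1},w_j)}.$$
Removing the projection $\pi$ from the record does not change $F_w(Z)$. The Markov property therefore gives
$$\mathrm E_gF_w(Z)=\mathrm E\prod_{j=1}^m\frac{p_h^g(w_{j-1}+\zeta_{j-1},\,w_j+\zeta_j)}{p_h(w_{j-1},w_j)}.\tag{S5}$$
Here the displacements $\zeta_j$ are independent, $x+\zeta_0$ has law $\nu$, and the others have density $k_\delta*k_\delta$. All have norm at most $2\delta$. By Lemma 4.1 and the formula for $p_h$, the $j$-th factor equals $\rho(w_{j-1},w_j)+O(\delta/h)$.

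*Step 2: polarization.* Replace the $i$-th variable of $q$ by $d_i$ copies. Let $Q$ be the unique polynomial that is affine in each copy, symmetric in the copies of each variable, and equal to $q$ when those copies agree. Thus a $k$-th power becomes the average of all products of $k$ distinct copies. Expanding $q$ in products of Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $12^{\sum d_i}$. The same holds for $Q$.

Suppose $\theta\in[-1,1]^p$, and let $\tilde\theta$ assign to each copy of the $i$-th variable a value within $\varepsilon$ of $\theta_i$. Markov's inequality for polynomials, applied in each variable, gives $|\partial^\alpha q(\theta)|\le\prod_id_i^{2\alpha_i}$. Polarizing the Taylor expansion of $q$ at $\theta$, we obtain
$$|Q(\tilde\theta)-q(\theta)|\le\exp\Big(\varepsilon\sum_id_i^2\Big)-1.\tag{S6}$$

*Step 3: a tour.* Join $x$ to the start of the given curve by a segment. The resulting route has length at most $CS$. Place anchors that divide it into $\lceil c_0M\rceil$ pieces of equal length. For each copy of each reading, add a separate *marked* anchor at each of its points. Different anchors may have the same position. In their order along the route, the anchors are $a_0=x,a_1,\dots,a_J$, and
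$$|a_j-a_{j-1}|\le CS/M\le CM^{-1/n}.$$
Fix $c_0$ so small that $(6n+3)J\le M$.

Let $P(t)=\sum_{k=0}^{3n-1}(1-t)^k$, and put
$$\kappa_j=\rho(a_j,a_{j-1})\rho(a_{j-1},a_j),\qquad\alpha_j=\rho(a_{j-1},a_j)P(\kappa_j),\qquad\alpha_j'=\rho(a_j,a_{j-1}).$$
By Lemma 4.1, $\kappa_j=1+O(M^{-1/n})$. The polynomial $P$ cancels the unknown weight of traveling:
$$\prod_j\alpha_j\alpha_j'=\prod_j\big(1-(1-\kappa_j)^{3n}\big)=1+O(M^{-2}).\tag{S7}$$

At a marked anchor, let $\lambda_j=\rho(a_j+\sqrt h\gamma)$, where $\gamma$ is the loop of its reading. Each copy of a reading is an affine function of its own variables $\lambda_j$, with coefficients $O(\ell/h)$. Substituting these functions into $Q$ gives a polynomial $Q^*(\lambda)$ that is affine in each $\lambda_j$. Its value at the true loop weights is $q(\theta(g))$.

Now expand
$$Q^*(\lambda)\prod_j\alpha_j\alpha_j'=\sum_wc_w\,\rho(w).\tag{S8}$$
Each walk in this sum consists of $J$ outward legs followed by $J$ return legs. The $j$-th outward leg steps from $a_{j-1}$ to $a_j$, makes fewer than $3n$ round trips to $a_{j-1}$, and possibly runs the loop at $a_j$. A return leg is a single step from $a_j$ to $a_{j-1}$. So each walk has at most $(6n+3)J\le M$ steps. The coefficients do not depend on $g$, and $\sum|c_w|\le e^{CM\log\ell}$. We define $F=\sum_wc_wF_w$.

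*Step 4: the expectation of $F$.* Each leg has at least one step, and $\zeta_1,\zeta_2,\dots$ are identically distributed. In Eq. (S5), we may therefore use the same displacements at the $2J+1$ leg endpoints for every walk. Condition on these, and average over the displacements inside the legs. The result is a product over legs.

Let $\tilde\alpha_j$, $\tilde\alpha_j\tilde\lambda_j$ and $\tilde\alpha_j'$ be the resulting perturbations of $\alpha_j$, $\alpha_j\lambda_j$ and $\alpha_j'$. The three unperturbed quantities are close to one, and each changes by $O(\delta/h)$. Hence $\tilde\lambda_j$ is well defined and equals $\lambda_j+O(\delta/h)$. Since $Q^*$ is affine in each variable, Eq. (S8) gives the exact identity
$$\mathrm E_gF(Z)=\mathrm E\Big[Q^*(\tilde\lambda)\prod_j\tilde\alpha_j\tilde\alpha_j'\Big].$$
Each copy of a reading has changed by $O(\ell\delta/h^2)=O(\ell^{-5})$. By Eq. (S6), $Q^*(\tilde\lambda)=q(\theta(g))+O(\ell^{-3})$. By Eq. (S7), the product is $1+O(M^{-2}+M\delta/h)=1+O(M^{-2})$. This proves the error bound.

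*Step 5: the Lipschitz constant.* For each walk,
$$\sum_j\frac{|w_j-w_{j-1}|^2}{h}\le C\Big(\frac{S^2}{Mh}+M\Big)\le C\Big(\frac{S^2}T+M\Big),$$
because $Mh=\min\{T,M^{1-2/n}\}$ and $S\le M^{1-1/n}$. This bounds the reciprocal Gaussian factors in $F_w$. The supremum and the Lipschitz constant of $k_\delta$ are at most $C\delta^{-n-1}$. Therefore $\operatorname{Lip}(F_w)\le e^{C(M\log\ell+S^2/T)}$. Summing with the coefficients $c_w$ finishes the proof. ∎

## S3 Proof of Proposition 4.4

Let $C_1$ be large and $c_1$ small. Take the smallest number $r=2^{-J}$, with $J\ge0$ an integer, such that
$$r\ge\max\big\{C_1(T\ell)^{-1/(2n-2)},\ (c_1M)^{-1/\max\{n,\beta\}}\big\}.$$
If there is none, then $\psi\ge c$ and Eq. (4) is trivial. Otherwise,
$$r^{-n}\le c_1M,\qquad r^{-\beta}\le c_1M,\qquad M^{-1}+h^{\beta/2}\le Cr^\beta\le C\psi.$$
Since $n\ge3$, the Sobolev inequality gives
$$\|\chi\|_{-1}^2\le Cs^{n+2}\sup|\chi|^2\tag{S9}$$
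for any function $\chi$ supported in a cube of side $s$.

*Step 1: choosing the readings.* Fix $\gamma$ and write $U=U_\gamma^g$. For $0\le j\le J$, divide $O$ into cubes of side $s_j=2^{-j}$. Let $\mathcal I_j$ be piecewise Lagrange interpolation, of degree $\lceil\beta\rceil$ in each variable, at a fixed product pattern of interior nodes in each cube. Put $\mathcal I_{-1}=0$. Lemma 4.1 and Taylor's theorem give $|U-\mathcal I_jU|\le Cs_j^{\beta-1}$.

Choose independent uniform points $X_E$ in the cubes $E$ of level $J$. Writing $\chi_z$ for the Lagrange basis function of a node $z$, set
$$\bar U=\sum_{j=0}^J\ \sum_{z\text{ of level }j}(U-\mathcal I_{j-1}U)(z)\,\chi_z+\sum_E(U-\mathcal I_JU)(X_E)\,1_E.\tag{S10}$$
The double sum telescopes to $\mathcal I_JU$. The mean of the last sum is the cubewise average of $U-\mathcal I_JU$. By Poincaré's inequality, this mean is within $Cr^\beta$ of $U-\mathcal I_JU$ in $\|\cdot\|_{-1}$. By independence and Eq. (S9), the variance of the last sum is at most $Cr^{-n}r^{2\beta-2}r^{n+2}$. Hence
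$$\mathrm E\|\bar U-U\|_{-1}^2\le Cr^{2\beta}.$$

Assign the last sum in Eq. (S10) to level $J$. At level $j$ there are then at most $Cs_j^{-n}$ coefficients, and each is $Cs_j^{\beta-1}$ times a reading. The requirement $|c_i|\le\ell$ holds because $s_j^{1-\beta}\le M$.

Over all $\gamma$, these readings use at most $Cr^{-n}$ points. Visit the cubes of level $J$ in an order in which consecutive cubes share a face, and visit the center and all points of each cube. As in [16], this gives a polygonal curve of length at most $S=Cr^{1-n}$. For small $c_1$ we have $S\le M^{1-1/n}$.

*Step 2: measuring the readings.* We use Jackson's approximation method, which is a standard way to pass from moments to Wasserstein distances [17]. For $d\ge1$, let $\xi$ have the Fejér–Korovkin density on the circle, which is proportional to
$$\Big|\sum_{k=0}^d\sin\frac{(k+1)\pi}{d+2}\,e^{ik\xi}\Big|^2.$$
This density is an even trigonometric polynomial of degree $d$, and $\mathrm E\cos\xi=\cos\frac\pi{d+2}\ge\frac12$. A *measurement of degree $d$* of a number $\theta\in[-1,1]$ is the random variable
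$$\frac{\cos(\arccos\theta+\xi)}{\mathrm E\cos\xi}.$$
It has mean $\theta$ and variance at most $8(1-\mathrm E\cos\xi)\le Cd^{-2}$.

Suppose several numbers $\theta_i$ are measured independently, with degrees $d_i$. The probability of any event is an even trigonometric polynomial of degree at most $d_i$ in each $\arccos\theta_i$. So it is a polynomial of degree at most $d_i$ in each $\theta_i$, with values in $[0,1]$ on the cube.

Let $w_0,\dots,w_J$ be probability weights proportional to $s_j^{2(\beta-n)/3}$. Measure each reading of level $j$ with degree $d_j=\lceil c_1Ms_j^nw_j\rceil$. The sum of all degrees is at most $C(c_1M+r^{-n})$, which is at most $c_0M$ for small $c_1$.

Let $\hat U_\gamma$ be the result of inserting the measurements into Eq. (S10). By Eq. (S9),
$$\mathrm E\|\hat U_\gamma-\bar U\|_{-1}^2\le C\sum_j\frac{s_j^{2\beta}}{d_j^2}\le\frac C{M^2}\Big(\sum_js_j^{2(\beta-n)/3}\Big)^3.$$
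The right-hand side is bounded by:

- $CM^{-2}r^{2\beta-2n}\le Cr^{2\beta}$, if $\beta<n$;
- $CM^{-2}(\log\ell)^3$, if $\beta=n$;
- $CM^{-2}$, if $\beta>n$.

In all cases,
$$\sup_{g\in\mathcal G}\mathrm E\|\hat U_\gamma-U_\gamma^g\|_{-1}^2\le C\psi_+^2.\tag{S11}$$

*Step 3: coupling.* Let $Y$ consist of the points $X_E$ and all measurements. Thus $\hat U_\gamma$ is a function of $Y$. Conditionally on the points, apply Lemma 4.3 to the probability of an arbitrary event. It follows that the laws of $Y$ under $\Pi$ and $\hat\Pi$ differ in total variation by at most
$$\epsilon=CM^{-2}+e^{C(M\log\ell+r^{2-2n}/T)}\,W_2(\mu_\nu^\Pi,\mu_\nu^{\hat\Pi}).$$
The constant in the exponent does not depend on $c_*$ or $C_1$. Choose these so that the exponent is at most $\ell/20$.

Couple the two copies of $Y$ so that they differ with probability at most $\epsilon$. Draw $g$ and $\hat g$ from their conditional laws given the respective copies. When the copies agree, Lemma 4.2 gives
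$$\|g-\hat g\|_{L^2}\le C\sum_\gamma\big(\|U_\gamma^g-\hat U_\gamma\|_{-1}+\|U_\gamma^{\hat g}-\hat U_\gamma\|_{-1}\big)+Ch^{\beta/2}.$$
Otherwise $\|g-\hat g\|_{L^2}\le C$. By Eq. (S11), $\mathcal W_2^2(\Pi,\hat\Pi)\le C\psi_+^2+C\epsilon$. This implies Eq. (4) for large $\ell$. ∎

## S4 Proofs of the lower bounds

It is enough to prove Theorem 2.3(2). With $\ell=\log N$, the laws of the full sample under $\Pi_0$ and $\Pi_1$ then differ in total variation by at most $Ne^{-2\ell}=1/N$. Le Cam's two-point inequality gives Theorem 2.2(2). We construct a pair of laws for each term of $\psi$.

*Step 1: two separated laws.* Let $1/r$ be a large integer. Divide $D$ into $k=r^{-n}$ cubes with centers $z_i$, and put $m=\lfloor k/10\rfloor$. Take a nonzero smooth vector field $\chi$ supported in the ball of radius $1/4$. If $\chi$ is small enough, then
$$g_s=g_0+\sum_is_i\,r^\beta\chi\Big(\frac{\cdot-z_i}r\Big)\in\mathcal G\qquad\text{for all }s\in\{0,1\}^k.$$
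The quantity $\|g_s-g_{s'}\|_{L^2}^2$ is $cr^{2\beta+n}$ times the Hamming distance between $s$ and $s'$.

We use a standard construction from coding theory [18]. A Hamming ball of radius $m$ has fewer than $2^{k/2}$ points. Take a maximal linear subspace of $\mathbb F_2^k$ with no nonzero vector of weight at most $m$. By maximality, the balls of radius $m$ around its elements cover $\mathbb F_2^k$. So it has more than $2^{k/2}$ elements, and its orthogonal complement $\mathcal C$ has fewer than $2^{k/2}$. Some vector $v$ is therefore at distance more than $m$ from $\mathcal C$.

Let $\Pi_0$ and $\Pi_1$ be the laws of $g_s$ for $s$ uniform on $\mathcal C$ and on $\mathcal C+v$. Then
$$\mathcal W_2(\Pi_0,\Pi_1)\ge cr^\beta.\tag{S12}$$
No nonzero linear relation involving at most $m$ coordinates holds on $\mathcal C$. Hence any $m$ coordinates of $s$ are independent and uniform under both laws.

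*Step 2: the cost of a tour.* Consider the closed balls of radius $r/4$ around the $z_i$. On the set of paths that meet exactly the balls with indices in $I$, the path measure of $g_s$ depends only on $(s_i)_{i\in I}$. This follows from pathwise uniqueness. So $P_x^{\Pi_0}$ and $P_x^{\Pi_1}$ agree on paths that meet at most $m$ balls.

Let $\tau_0<\tau_1<\cdots$ be the successive times at which a new ball is reached. Between two of these times, some coordinate changes by at least $r/(2\sqrt n)$. Let $A=\sup_{g\in\mathcal G}\sup|g|$ and $a\ge2A$. Each process $\exp(\pm ay_i(t)-a^2t)$ is a supermartingale. By optional stopping, on $\{\tau_j<\infty\}$,
$$\mathrm E\big[e^{-a^2(\tau_{j+1}-\tau_j)}\mid\mathcal F_{\tau_j}\big]\le2n\,e^{-ar/(2\sqrt n)}.$$
Take $a=mr/(4\sqrt n\,T)$. Provided that $a\ge2A$, we obtain
$$\mathrm{TV}(P_x^{\Pi_0},P_x^{\Pi_1})\le\max_s\mathrm P_{g_s}(\tau_m\le T)\le\exp\Big(m\log(2n)-\frac{m^2r^2}{16nT}\Big).\tag{S13}$$

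The first term of $\psi$ matters only if $(T\ell)^{1/(2n-2)}\le(\ell/\log\ell)^{1/n}$, since otherwise it is smaller than the second. In that case take
$$1/r=\big\lceil C_2\max\{1,(T\ell)^{1/(2n-2)}\}\big\rceil,$$
with $C_2$ so large that $m^2r^2/(16nT)\ge3\ell$. Since $m\le C\ell/\log\ell$, we have $m\log(2n)\le\ell$ and $a\ge c\ell/m\ge2A$ for large $\ell$. Thus Eq. (S13) is at most $e^{-2\ell}$. Eq. (S12) gives the separation $c\min\{1,(T\ell)^{-\beta/(2n-2)}\}$.

*Step 3: matching moments.* This step follows the usual lower bound for Gaussian mixtures [19]. The likelihood ratio of the drift $g_0+u$ with respect to $g_0$ is $\sum_{j\ge0}H_j(u)$, where $H_j(u)$ is the $j$-fold iterated Itô integral of $u(y(t))\cdot\mathrm dB_t$. It is homogeneous of degree $j$ in $u$, and Itô's isometry gives $\mathrm EH_j(u)^2\le(CT)^j/j!$.

Suppose $u$ is a linear combination of finitely many fixed fields. Consider two laws of its coefficients with the same moments up to order $m\ge12n\ell/\log\ell$. The terms with $j\le m$ cancel. Since $T\le\ell^{1-1/n}$, for large $\ell$ the total variation distance is at most
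$$\sum_{j>m}(CT/j)^{j/2}\le2\ell^{-m/(4n)}\le e^{-2\ell}.$$

First apply this to the pair of Step 1, with $1/r=\lceil C_3(\ell/\log\ell)^{1/n}\rceil$ and $C_3$ large. The separation is $c(\log\ell/\ell)^{\beta/n}$.

Next take $m=\lceil12n\ell/\log\ell\rceil$ and a fixed $u_0\ne0$ with $g_0+u_0\in\mathcal G$. Give the drift $g_0+\frac j{m+1}u_0$ probability $2^{-m}\binom{m+1}j$, using even $j$ for $\Pi_0$ and odd $j$ for $\Pi_1$. The first $m$ moments agree, because a difference of order $m+1$ annihilates polynomials of degree $m$. The supports are at distance $\|u_0\|_{L^2}/(m+1)\ge c\log\ell/\ell$.

The best of the three pairs has separation at least $c\psi$. ∎

## S5 Proof of Theorem 2.4

*Step 1: the model.* Put $K=m+2$. For $\omega\in(0,\infty)^K$ and $1\le j,l\le K$, define
$$f_j(x)=\omega_je^{-jx},\qquad A_{jl}=\delta_{jl}+\frac{f_jf_l}{j+l},\qquad\varphi=A^{-1}f,\qquad V=-2(\log\det A)''.$$
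We use the following classical facts about these reflectionless potentials [20, 21]. The matrix $A$ is positive definite. The operator $H=-\partial_x^2+V$ has exactly the eigenvalues $-j^2$, with orthonormal eigenfunctions $\varphi_j$. We have $\varphi_j/f_j\to1$ as $x\to+\infty$, and the ground state $\varphi_K$ is positive. The kernel of $e^{-tH/2}$ is
$$\sum_je^{j^2t/2}\varphi_j(x)\varphi_j(y)+\frac1{2\pi}\int_{\mathbb R}e^{-k^2t/2}\Psi(x,k)\overline{\Psi(y,k)}\,\mathrm dk,\tag{S14}$$
where
$$\Psi(x,k)=e^{ikx}\Big(1-\sum_j\frac{f_j(x)\varphi_j(x)}{j-ik}\Big).$$

Take $g=\varphi_K'/\varphi_K$. The corresponding diffusion has invariant density $\varphi_K^2$. Its transition density is Eq. (S14) multiplied by $e^{-K^2t/2}\varphi_K(y)/\varphi_K(x)$.

The map $\omega\mapsto g(\cdot,\omega)$ is injective. Indeed, $g$ determines $V=g'+g^2-K^2$, hence each $|\varphi_j|$, and hence $\omega_j=\lim_{x\to+\infty}e^{jx}|\varphi_j(x)|$.

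*Step 2: dependence on $\omega$.* The functions $f_j$ and $\varphi_j$ are rational in $\omega$ and $z=e^{-x}$. Fix distinct positive times, and consider the joint density at $y_1,\dots,y_m$ of the process started from $y_0$. By Eq. (S14), it is a linear combination of products $\prod_{i=0}^mR_i(e^{-y_i},\omega)$, with coefficients independent of $\omega$. The $R_i$ belong to a fixed finite list of rational functions. They have a common denominator with no zero at $z>0$.

Choose a small open ball $\Omega$ of parameters that avoids a suitable proper algebraic set. On $\Omega$, this denominator has constant degree in $z$. Its distinct complex roots $\zeta_a(\omega)$ are analytic and have constant multiplicities.

We also arrange that the numerator and denominator of $\varphi_K$ have constant degrees and constant orders at $z=0$. Then $g=-z\partial_z\log\varphi_K$ and $g'=-z\partial_zg$ extend continuously to $[0,\infty]\times\Omega$. This gives the bounds in part 1 on compact subsets of $\Omega$.

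By partial fractions, every joint density is, as a function of $\omega$, a sum of terms
$$b(\omega)\,F\big(\zeta_{a_0}(\omega),\dots,\zeta_{a_m}(\omega)\big).\tag{S15}$$
Here $F$ is holomorphic. The analytic coefficient $b$ and the tuple $(a_0,\dots,a_m)$ come from a finite list that does not depend on the times or the points. Each $F$ has only $m+1<K$ arguments, so these sums are linear superpositions in the sense of [22].

*Step 3: an annihilating operator.* Fix one tuple. Since $m+1<K$, Cramer's rule gives a complex analytic vector field $X\not\equiv0$ on $\Omega$ with $X\zeta_{a_i}=0$ for all $i$. Let $b\not\equiv0$ be a coefficient belonging to this tuple. On terms with this tuple, the operator $bX-(Xb)$ acts by
$$\tilde bF\longmapsto(b\,X\tilde b-\tilde b\,Xb)F.$$
It therefore removes one of the tuple's coefficients. Repeating this removes all of them.

By the chain rule, these operators map the terms of any other tuple to terms of that same tuple, again with finitely many coefficients. We can thus treat the tuples one after another. The result is a differential operator $\mathcal P$ that annihilates all terms in Eq. (S15). It is a composition of first-order operators whose principal parts $X_1,\dots,X_p$ are analytic vector fields, none identically zero.

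*Step 4: the two laws.* No $X_i$ annihilates $g(y,\cdot)$ for all $y$. Otherwise its real and imaginary parts would do so too, and one of them has a nonconstant integral curve. This would contradict injectivity. By analyticity, $\prod_iX_ig\not\equiv0$ on $\mathbb R\times\Omega$.

This product is the coefficient of $\lambda^p$ in the polynomial $e^{-\lambda g}\mathcal Pe^{\lambda g}$. Hence there are real $\lambda,y_*$ and $\chi\in C_c^\infty(\Omega)$ such that
$$\int\chi\,\mathcal Pe^{\lambda g(y_*,\cdot)}\,\mathrm d\omega\ne0.$$
Let $\mathcal P^{\mathsf T}$ be the formal transpose of $\mathcal P$. Let $\sigma$ be the real or the imaginary part of $\mathcal P^{\mathsf T}\chi$, chosen so that $\int\sigma\,e^{\lambda g(y_*,\omega)}\mathrm d\omega\ne0$.

All joint densities are real, so each integrates to zero against $\sigma$. Integrating also over $y_1,\dots,y_m$ gives $\int\sigma=0$. The positive and negative parts of $\sigma$, divided by their common mass, are therefore mutually singular probability densities that satisfy part 2.

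Finally, $y\mapsto\int\sigma\,e^{\lambda g(y,\omega)}\mathrm d\omega$ is analytic and not identically zero. Outside its discrete set of zeros, the two distributions $\eta_y$ differ. This proves part 3. ∎
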